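\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\biboptions{authoryear}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{Divergence scaled association models with arbitrary logits:\\ exact conditions for uniqueness and existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Forcina and Kateri proved that a two-way table is determined by its margins and its $\phi$-divergence scaled interactions when the logits are local, global, continuation or reverse continuation. We allow any number of variables, and logits that compare arbitrary disjoint sets of categories, and we characterize the logits for which this property holds. Under a linear condition, which we call being layered, margins and interactions determine the table on every scale, and the mapping is a diffeomorphism when the scale is smooth. The condition is also necessary: logits that violate it fail, on some scale, in a three-way table whose other two variables have local logits. If they compare intervals of categories, they fail already when used for both variables of a square table. We also determine, for layered logits, exactly when the interactions can be chosen freely whatever the margins. In the class of Forcina and Kateri, with at least three categories per variable and a power divergence, this happens if and only if no logit is global and the power is not positive.
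\end{abstract}
\begin{keyword}
contingency tables \sep $\phi$-divergence \sep logit types \sep marginal models \sep variation independence
\end{keyword}
\end{frontmatter}

\section{Introduction}
The row-column (RC) association models of \citet{Goodman79} restrict the rank of the matrix of local log-odds ratios (LORs). \citet{KP94} replaced the logarithm with the derivative of the function that defines a $\phi$-divergence, while \citet{BF02} replaced local logits with global, continuation or reverse continuation logits. Building on \citet{Esp17}, \citet{FK19} merged the two extensions. Their main results are a representation theorem for the joint probabilities (Theorem 1) and its consequence that margins and scaled interactions determine a two-way table (Propositions 1--3).

More is known on the logarithmic scale. \citet{BR02} constructed smooth marginal parametrizations of multiway tables, and \citet{BCF07} extended them to global and continuation logits. \citet{CC08,CC14} proved that recursive and nested logits also lead to parametrizations of two-way and multiway tables. On a general scale, \citet{GKM24} studied the differentiability of $\phi$-projections, including those on tables with given margins. Each of these parametrization results is a sufficient condition, proved for a given list of logits. We know of no necessary condition, nor of a description of the cases where scaled interactions may take arbitrary values.

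This paper answers both questions. We call a system of logits \emph{layered} if it satisfies a linear condition that involves neither probabilities nor the scale. The four classical types are layered, and so are nested logits, logits whose type changes from one cut point to the next, and logits that compare moving windows. Theorem \ref{T:unique} proves uniqueness and smoothness for all layered systems, on every scale and in every dimension. Theorem \ref{T:converse} proves the converse, so that the layered systems form the largest class that contains local logits and for which such a theorem can hold. Some restriction is needed even for ordinary LORs: we exhibit two $5\times3$ tables with equal margins and equal LORs, for logits that compare each category with the next two.

Concerning existence, Theorem \ref{T:rep} turns the representation theorem into an equivalence, which reconstructs a two-way table or shows that there is none. Theorem \ref{T:exist} lists all the layered cases where margins and interactions are variation independent.

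Section 2 fixes the notation. Layered logits and the representation theorem are the subject of Section 3. Uniqueness, its converse and existence are treated in Section 4, and a consequence for likelihood inference in Section 5. The Appendix contains two examples.

\section{Preliminaries}
Let $X_1,\dots,X_d$ be categorical variables, $X_\ell$ taking values in $\cI_\ell=\{1,\dots,I_\ell\}$, $I_\ell\ge2$. A \emph{table} $\pi$ is a strictly positive joint distribution; $\pi_\ell$ is the margin of $X_\ell$, and $\pi_S$ that of a set $S$ of variables. For any real array $\delta$ on the cells, $\delta(R)$ is its sum over the set $R$. The space of vectors on $\cI_\ell$ that sum to zero is $V_\ell$. Thus $V_1\otimes\dots\otimes V_d$ consists of the arrays whose $(d-1)$-way margins vanish. We omit $\ell$ when a single variable is considered.

\subsection{Systems of logits}
A \emph{system of logits} on $\cI$ is a list of $I-1$ pairs $(E_i^0,E_i^1)$ of disjoint non-empty subsets of $\cI$; its $i$th logit is $\log\pi(E_i^1)-\log\pi(E_i^0)$. Let $\cE$ be the collection of the distinct sets in the list, which we call \emph{events}. Define $C:\RR^{\cE}\to\RR^{I-1}$ and $Z:V\to\RR^{\cE}$ by
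\[
(Cf)_i=f(E_i^1)-f(E_i^0),\qquad (Z\delta)_E=\delta(E).
\]
Join two events when they are compared by a logit. The connected components $B_1,\dots,B_g$ of this graph are the \emph{blocks}. The kernel of $C$ consists of the vectors that are constant on each block. Its row space $W$ consists of those that sum to zero on each block. In particular $|\cE|-g=\mathrm{rank}\,C\le I-1$.

Logits for ordinal variables are usually \emph{window logits}:
\begin{equation}\label{window}
E_i^0=\{h_i+1,\dots,i\},\quad E_i^1=\{i+1,\dots,k_i\},\qquad 0\le h_i<i<k_i\le I.
\end{equation}
The local (L), global (G), continuation (C) and reverse continuation (R) types have $(h_i,k_i)$ equal to $(i-1,i+1)$, $(0,I)$, $(i-1,I)$ and $(0,i+1)$, respectively.

Borrowing a term from \citet{CC14}, we call a system \emph{nested} if it arises as follows. Partition $\cI$ into at least two parts, and go on partitioning the parts until only singletons remain. The events are the parts so obtained, and the blocks are the families of parts with a common parent. The types L, C, R and baseline logits are nested, while G is nested only if $I=2$.

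\subsection{Divergences and scaled interactions}
Let $\phi$ be strictly convex and differentiable on $(0,\infty)$, with $\phi(1)=\phi'(1)=0$ and $\phi(0)=\phi(0+)\le\infty$. The \emph{scale} $F=\phi'$ is continuous and strictly increasing; its inverse $G$ is defined on the range of $F$. We call $F$ \emph{smooth} if it has a continuous positive derivative. The power divergences of \citet{CR84} give the smooth scales $F(x)=(x^\lambda-1)/\lambda$, with $F=\log$ for $\lambda=0$.

Fix a system for each variable. A \emph{rectangle} is a set $R=E_1\times\dots\times E_d$ with $E_\ell\in\cE_\ell$. Put
\begin{equation}\label{gamma}
r(R)=\prod_\ell\pi_\ell(E_\ell),\qquad \varrho(R)=\frac{\pi(R)}{r(R)},\qquad
\gamma=\mathbf C\,F(\varrho),
\end{equation}
where $\mathbf C=C_1\otimes\dots\otimes C_d$ and $F$ acts entrywise. For $d=2$ and the types L, G, C, R, these are the interactions of \citet{FK19}. For $d=2$ and $F=\log$ they are LORs.

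\section{Association models with layered logits}
\subsection{Layered systems}
\begin{definition}
A system is \emph{layered} if the constant $\one$ and the indicators $\one_E$, $E\in\cE$, span $\RR^I$, and the blocks can be numbered so that, for each $t$, there are coefficients $a_E\ge0$, $E\in B_t$, not all zero, with
\begin{equation}\label{layer}
\sum_{E\in B_t}a_E\one_E\in\mathrm{span}\{\one,\ \one_{E}:E\in B_1\cup\dots\cup B_{t-1}\}.
\end{equation}
\end{definition}
In words, a weighted total of the probabilities in each block is known once the preceding blocks are. The $g$ relations (\ref{layer}) are independent, so $I-1=\mathrm{rank}\,Z\le|\cE|-g\le I-1$. Hence these relations generate all linear relations among $\one$ and the $\one_E$. Moreover $C$ has full row rank, and $B_t$ carries $|B_t|-1$ logits.

\begin{proposition}\label{P:ex}
The following systems are layered, with all $a_E=1$:
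(a) nested systems;
(b) systems where any of the types L, G, C, R is chosen separately at each cut point;
(c) moving windows of a fixed width $m$, that is, $h_i=\max(i-m,0)$ and $k_i=\min(i+m,I)$.
\end{proposition}
{\sc Proof}. In (a), the indicators in a block add up to that of the parent, and all singletons are events.

For window logits, two cut points $i<j$ share an event if and only if $k_i=j$ and $h_j=i$. Each block is therefore a string of adjacent intervals, with union $\{h+1,\dots,k\}$, say. We say that it rests on the blocks of the cut points $h$ and $k$, when these differ from $0$ and $I$. If this relation has no cycle, number each block after those on which it rests. By induction, $\one_{\{1,\dots,i\}}$ is spanned by $\one$ and the blocks up to that of $i$. This gives both the spanning condition and (\ref{layer}).

In (b) the blocks are runs of consecutive cut points, and a run can rest only on its neighbours. Two neighbours cannot rest on each other, as they would share an event, so there is no cycle. In (c) every block has $h=0$ and $k=I$. $\Box$

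\subsection{A representation theorem}
In this subsection all systems are layered with all $a_E>0$, as in Proposition \ref{P:ex}. Put $a(R)=\prod_\ell a_{E_\ell}$. A \emph{sub-table} is a product $\Lambda$ of blocks, one for each variable, and sub-tables are partially ordered by the numbers of their blocks.

Let $\mathcal P_\Lambda(\pi)$ be the polytope of non-negative arrays $x$ on $\Lambda$ whose $a$-weighted sums along each coordinate equal those of $(\pi(R))_{R\in\Lambda}$. By (\ref{layer}), these sums are linear functions of the $(d-1)$-way margins and of the probabilities in earlier sub-tables. Any array of interactions can be written as $\mathbf C\upsilon$ for some array $\upsilon$ on the rectangles.

\begin{theorem}\label{T:rep}
For a table $\pi$ and an array $\upsilon$, the following are equivalent.
\begin{enumerate}
\item[(i)] The interactions of $\pi$ equal $\mathbf C\upsilon$.
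\item[(ii)] On each sub-table $\Lambda$ there are arrays $\alpha_{\Lambda,\ell}$, not depending on the $\ell$th side of $R$, such that
$\pi(R)=r(R)\,G[\upsilon(R)+\sum_\ell\alpha_{\Lambda,\ell}(R)]$.
\item[(iii)] On each sub-table $\Lambda$, the array $(\pi(R))$ is the only minimizer over $\mathcal P_\Lambda(\pi)$ of
\begin{equation}\label{obj}
\sum_{R\in\Lambda}a(R)\left[r(R)\,\phi\!\left(\frac{x(R)}{r(R)}\right)-\upsilon(R)x(R)\right].
\end{equation}
\end{enumerate}
\end{theorem}
{\sc Proof}. Condition (i) says that, on each $\Lambda$, the array $F(\varrho)-\upsilon$ is orthogonal to all arrays whose sums along every coordinate vanish. The orthogonal complement of those arrays consists of the sums $\sum_\ell\alpha_{\Lambda,\ell}$, so (i) is equivalent to (ii).

The point $(\pi(R))$ is positive. The feasible directions at it are thus the arrays $z$ such that $az$ has vanishing sums along every coordinate. The gradient of (\ref{obj}) there is $a[F(\varrho)-\upsilon]$. Hence (i) says that the point is stationary, which is (iii) by strict convexity. $\Box$

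For $d=2$, the RC($K$) model takes $\upsilon(E_1\times E_2)=\sum_{k\le K}\psi_k\mu_k(E_1)\nu_k(E_2)$. With the four classical types, (ii) then gives the reconstruction formulas of \citet{KP94} and \citet{FK19}. By (iii), each sub-table is the one closest to independence among those with the same totals and the same moments $\sum a\mu_k\nu_kx$.

The theorem also decides whether given one-way margins and interactions of a two-way table are compatible. Minimize (\ref{obj}) on the sub-tables in increasing order, computing the totals from the preceding solutions. If a problem is infeasible, or its solution has a zero entry, no table exists. Otherwise the solutions satisfy all the relations (\ref{layer}) in both coordinates, so they are the rectangle sums of a single real array with the given margins. A table exists exactly when this array is positive.

\section{Properties of the mapping}
\subsection{Uniqueness and smoothness}
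We now allow zero coefficients in (\ref{layer}). The \emph{core} of a block is the set of its events with $a_E>0$. Multiply the coefficients of $B_1$ by a constant so that
\begin{equation}\label{first}
\textstyle\sum_{E\in B_1}a_E\one_E=\one ,
\end{equation}
and fix a reference event $E^*$ in the first core. For the types L, G and C, one may take $E^*=\{1\}$.

For $S\subseteq\{1,\dots,d\}$, let $\mathbf C_S$ apply $C_\ell$ in the coordinates $\ell\in S$ and evaluate at $E^*_\ell$ in the others. Put $\gamma_S=\mathbf C_SF(\varrho)$; for the full set this is $\gamma$. A \emph{descending class} is a non-empty family of subsets of $\{1,\dots,d\}$ that is closed under taking subsets.

The idea of treating sub-tables one at a time is taken from \citet[Propositions 2 and 3]{FK19}. The next lemma replaces their case by case count of sign changes with one orthogonality relation.

\begin{lemma}\label{L:sign}
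Let all systems be layered and let $\cD$ be a descending class. Let $\delta$ be an array on the cells whose $S$-margins vanish for $S\in\cD$. Let $D$ be an array on the rectangles with $\mathbf C_SD=0$ for $S\notin\cD$. If $D(R)$ and $\delta(R)$ have the same sign ($+$, $-$ or $0$) for every $R$, then $\delta=0$.
\end{lemma}
{\sc Proof}. Arrange the events of each variable in \emph{layers}: first the core of $B_1$, then the other events of $B_1$ one at a time, then the core of $B_2$, and so on. Let $\bar a_E=a_E$ on the cores and $\bar a_E=1$ elsewhere.

Suppose that $\delta\neq0$. The indicators of the events span $\RR^{I_\ell}$, so $\delta(R)\ne0$ for some rectangle. Among the products of layers containing such a rectangle, take one, $\Lambda$, that is minimal in the componentwise order. Both $\delta$ and $D$ vanish on all earlier products. Put $y(R)=\delta(R)\prod_\ell\bar a_{E_\ell}$ on $\Lambda$ and $y=0$ elsewhere. Then $\langle y,D\rangle>0$, and we show that $\langle y,D\rangle=0$.

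Let $Q_\ell$ act on the $\ell$th coordinate by moving the total of each block to a fixed event of its core, namely $E_\ell^*$ for the first block. Then $P_\ell=\mathrm{id}-Q_\ell$ has its range in $W_\ell$. Let $T$ be the set of coordinates in which $\Lambda$ uses the first layer, and let $\ell\notin T$. If the $\ell$th layer of $\Lambda$ is a core, then (\ref{layer}), (\ref{first}) and minimality give $Q_\ell y=0$. If it is not, $Q_\ell$ moves $y$ to an earlier layer. Consequently $y'=\prod_{\ell\notin T}P_\ell\,y$ differs from $y$ only on earlier products, and $\langle y',D\rangle=\langle y,D\rangle$.

Writing $\mathrm{id}=P_\ell+Q_\ell$ for $\ell\in T$, we get
\[
y'=\sum_{S\supseteq T^c}\ \prod_{\ell\in S}P_\ell\prod_{\ell\notin S}Q_\ell\ y .
\]
The term indexed by $S$ lies in the row space of $\mathbf C_S$, so it is orthogonal to $D$ when $S\notin\cD$. When $S\in\cD$ the term is zero: by (\ref{first}), the entries of $\prod_{\ell\notin S}Q_\ell\,y$ are multiples of sums of entries of the $S$-margin of $\delta$. Thus $\langle y',D\rangle=0$, a contradiction. $\Box$

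\begin{theorem}\label{T:unique}
Let all systems be layered, let $F$ be any scale, and let $\cD$ be a descending class containing all singletons. Then the mapping
\[
\pi\mapsto\big((\pi_S)_{S\in\cD},\,(\gamma_S)_{S\notin\cD}\big)
\]
is one to one. It is a homeomorphism onto an open subset of the product of the affine space of consistent margins and the space of the $\gamma_S$. If $F$ is smooth, it is a $C^1$ diffeomorphism onto this set.
\end{theorem}
{\sc Proof}. Two tables $\pi,\tilde\pi$ with the same image have the same $r$. Thus Lemma \ref{L:sign} applies to $\delta=\pi-\tilde\pi$ and $D=F(\varrho)-F(\tilde\varrho)$, and $\pi=\tilde\pi$.

Each non-empty $S$, whether in $\cD$ or not, contributes $\prod_{\ell\in S}(I_\ell-1)$ dimensions to the target, for a total of $\prod_\ell I_\ell-1$. The second claim follows by invariance of domain. If $F$ is smooth and $\delta$ is in the kernel of the differential, the lemma applies with $D(R)=F'(\varrho(R))\delta(R)/r(R)$. Hence $\delta=0$, and the inverse function theorem completes the proof. $\Box$

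For $d=2$ and the four classical types, the first claim is Propositions 1--3 of \citet{FK19}. The following corollary carries the marginal link functions of \citet{BCF07} and \citet{CC14} over to all scales and all layered systems, provided the one-way margins come first.

\begin{corollary}
Let $M_1,\dots,M_n$ be sets of variables, none contained in an earlier one, that start with the $d$ single variables and end with the full set. Take the marginal logits of each variable. In each later margin $M_k$, take the $\gamma_S$ of those $S\subseteq M_k$ that lie in no earlier margin. If all systems are layered, these parameters determine $\pi$. If $F$ is also smooth, they define a diffeomorphism onto an open set.
\end{corollary}
{\sc Proof}. Lemma \ref{L:sign}, with $d=1$, $\cD=\{\emptyset\}$ and $D(E)=\log\pi_\ell(E)-\log\tilde\pi_\ell(E)$, shows that the logits determine $\pi_\ell$. Then apply Theorem \ref{T:unique} to each $M_k$ in turn, with $\cD$ the class of its subsets that lie in an earlier margin. The same induction shows that the differential is injective. $\Box$

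\subsection{Necessity of the layered condition}
Call a choice of systems for $d\ge2$ variables \emph{identifying} if, for every smooth scale, the $(d-1)$-way margins and $\gamma$ determine the table. We need two lemmas. The first links non-uniqueness to sign vectors, a device familiar from the theory of reaction networks \citep[see][]{Mul16}.

\begin{lemma}\label{L:real}
Suppose that there are a non-zero $\delta\in V_1\otimes\dots\otimes V_d$ and weights $w(R)>0$ such that $D(R)=w(R)\delta(R)$ satisfies $\mathbf CD=0$. Then the systems are not identifying.
\end{lemma}
{\sc Proof}. We first find a table whose ratios $\varrho(R)$ are all distinct. As they are rational functions of $\pi$, it suffices to separate two given rectangles $R,R'$, say with $E_1\ne E_1'$. The table $\otimes_\ell\pi_\ell+\epsilon\otimes_\ell\delta_\ell$, with $\delta_\ell\in V_\ell$, has
\[
\varrho(R)=1+\epsilon\prod_\ell\delta_\ell(E_\ell)/\pi_\ell(E_\ell).
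\]
Choose the $\delta_\ell$ with $\delta_\ell(E_\ell)\ne0$. Since $\pi_1(E_1)/\pi_1(E_1')$ is not constant in $\pi_1$, some $\pi_1$ gives $\varrho(R)\ne\varrho(R')$.

For a table $\pi$ with distinct ratios, take a smooth scale whose derivative equals $w(R)r(R)$ near $\varrho(R)$, for every $R$. For small $\epsilon$, passing from $\pi$ to $\pi+\epsilon\delta$ preserves the margins and adds $\epsilon D$ to $F(\varrho)$. It therefore preserves $\gamma$. $\Box$

Call a system \emph{admissible} if $C\,\diag(w)Z:V\to\RR^{I-1}$ is invertible for all positive $w$. If the system of $X_1$ is not admissible, take $\delta_1\neq0$ in the kernel for some $w$, and any non-zero $\delta_\ell\in V_\ell$ for $\ell>1$. Lemma \ref{L:real}, with $\delta=\otimes_\ell\delta_\ell$ and weights $w_{E_1}$, shows that no choice containing this system is identifying. The remaining systems that are not layered all contain the same two-dimensional obstruction.

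\begin{lemma}\label{L:plane}
Let a system be admissible and not layered. Then there are
\begin{itemize}
\item events $E_1,E_2$ in different blocks, say $B_1,B_2$, and weights $w_E>0$ for all other events,
\item a plane $V_0\subseteq V$, with coordinates $\xi=(\xi_1,\xi_2)$,
\item a $2\times2$ matrix $N$ with $N_{11},N_{22},\det N\ge0$ and $N_{12}N_{21}\neq0$,
\end{itemize}
such that, whenever $w_{E_1}=z_1$, $w_{E_2}=z_2$ and $\delta\in V_0$,
\begin{equation}\label{forms}
C\,\diag(w)Z\delta=m_1(z_1)c_1+m_2(z_2)c_2,\qquad m_k(z)=z\xi_k+(N\xi)_k .
\end{equation}
Here $c_k$ is the column of $C$ indexed by $E_k$. If all events are intervals, the ratio $\theta$ of the smaller to the larger of $N_{11}N_{22}$ and $\det N$ can be made arbitrarily small.
\end{lemma}
{\sc Proof}. By admissibility, $Z$ is injective and $|\cE|-g=I-1$. So the range of $Z$ is the kernel of a $g\times|\cE|$ matrix $U$ of rank $g$, with columns $u_E$. Put $v_E=1/w_E$. The equation $C\,\diag(w)Z\delta=0$ says that $\delta(E)=v_E\tau_t$ on each $B_t$, for some $\tau\in\RR^g$. Hence
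\[
p(v)=\det\Big(\sum_{E\in B_1}v_Eu_E,\ \dots,\ \sum_{E\in B_g}v_Eu_E\Big)
\]
has no positive zero. Some coefficient of $p$ is non-zero. After multiplying $U$ on the left by an invertible matrix, we may thus assume that each $B_t$ has an event $E_t^\circ$ whose column is the unit vector $e_t$. Then $p\ge0$ for $v\ge0$. The coefficients of $p$ are values of $p$ at $0$--$1$ vectors, so they are non-negative. In particular $u_E(t)\ge0$ for $E\in B_t$.

For $s\ne t$, write $t\to s$ if $u_E(s)\ne0$ for some $E\in B_t$. Row $s$ of $U$ states that $\sum_Eu_E(s)\one_E$ is constant. If the arrows had no cycle, these relations would give (\ref{layer}), and the system would be layered. So let $1\to2\to\dots\to n\to1$ be a shortest cycle, and let $E_t\in B_t$ produce its arrow out of $t$. There are no other arrows among these blocks.

Set $v_{E_t^\circ}=1$ for all $t$, $v_{E_t}=x_t>0$ for $t\le n$, and all other $v_E=0$. Then
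\begin{equation}\label{cycle}
p=\prod_{t\le n}(1+b_tx_t)+c\prod_{t\le n}x_t,\qquad b_t=u_{E_t}(t)\ge0,\quad c\ne0 .
\end{equation}
Now regard $x_1,x_2$ as variables and the other entries of $v$ as parameters. Let $\bar U$ be the matrix in the definition of $p$ at $x_1=x_2=0$; it has $\det\bar U>0$. With $N_{kl}=(\bar U^{-1}u_{E_l})_k$, $k,l=1,2$, we have
\[
p=\det\bar U\cdot(1+N_{11}x_1+N_{22}x_2+\det N\,x_1x_2).
\]
This identity holds for all non-negative parameters with $\det\bar U>0$, and it shows that $N_{11},N_{22},\det N\ge0$. For the parameters used in (\ref{cycle}),
\[
N_{11}=b_1,\quad N_{22}=b_2,\quad \det N=b_1b_2+c\kappa,\qquad \kappa=\prod_{t=3}^n\frac{x_t}{1+b_tx_t},
\]
so $N_{12}N_{21}=-c\kappa\ne0$.

Suppose that the events are intervals. In the coordinates $\delta(\{1,\dots,i\})$, $i<I$, each row of $Z$ has at most one $+1$, at most one $-1$, and zeros elsewhere. So all minors of $Z$ are $0$ or $\pm1$. Up to signs and a common factor, the maximal minors of $U$ are the complementary maximal minors of $Z$, and one of them is $1$. Hence the coefficients $b_t$ and $\prod_tb_t+c$ of $p$ are $0$ or $1$. If some $b_t$ vanishes, start the cycle there; then $\theta=0$. Otherwise $c=-1$ and $\theta=1-\kappa$, which is zero if $n=2$ and tends to zero as $x_3,\dots,x_n\to\infty$ if $n>2$.

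We now replace the zero parameters with small positive numbers. By continuity, $\det\bar U>0$ and $N_{12}N_{21}\ne0$ persist, and $\theta$ changes arbitrarily little. Given $\xi$, put $\tau=-\bar U^{-1}(\xi_1u_{E_1}+\xi_2u_{E_2})$. The vector with entries $\xi_k$ at $E_k$, and $v_E\tau_t$ at the other events of each $B_t$, is in the kernel of $U$. It therefore equals $Z\delta$ for one $\delta\in V$, and these $\delta$ form the plane $V_0$. With $w_E=1/v_E$, the vector $\diag(w)Z\delta$ equals $\tau_t$ on $B_t$, except at $E_k$, where it exceeds $\tau_k$ by $z_k\xi_k-\tau_k=m_k(z_k)$. This is (\ref{forms}). $\Box$

\begin{theorem}\label{T:converse}
For a system of logits $\cA$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cA$ is layered.
\item[(ii)] $\cA$ is identifying together with any layered systems, in any dimension.
\item[(iii)] $\cA$ is identifying in every three-way table whose other two variables have local logits.
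\end{enumerate}
If the events of $\cA$ are intervals, these are also equivalent to
\begin{enumerate}
\item[(iv)] the pair $(\cA,\cA)$ is identifying in a square two-way table.
\end{enumerate}
More generally, two systems that are both not layered never form an identifying pair if one of them has intervals as events.
\end{theorem}
{\sc Proof}. By Theorem \ref{T:unique}, (i) implies (ii), (iii) and (iv), and (ii) contains (iii). For the converse statements we may assume that the systems concerned are admissible and not layered, so that Lemma \ref{L:plane} applies.

\emph{Failure of (iii).} Since $\det(\mathrm{id}+N)\ge1$, the forms $x=m_1(1)$ and $y=m_2(1)$ are coordinates on $V_0$. We have $m_1(z)=x+(z-1)\xi_1$, and $\xi_1$ has a non-zero coefficient on $y$ because $N_{12}\neq0$. The same holds with the roles exchanged. So there is $\epsilon>0$ such that, for $|\sigma|\le\epsilon$, the form $x+\sigma y$ is a positive multiple of some $m_1(z)$ with $z>0$, and $y+\sigma x$ is a positive multiple of some $m_2(z)$ with $z>0$.

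We may also multiply the weights of $B_1$ and of $B_2$ by separate positive constants. Thus, given $\delta\in V_0$ and non-zero numbers $A,A'$, there are positive weights with $C\,\diag(w)Z\delta=Ac_1+A'c_2$, provided that
\begin{equation}\label{free}
\big(Ax>0\ \text{ or }\ |x|<\epsilon|y|\big)\quad\text{and}\quad\big(A'y>0\ \text{ or }\ |y|<\epsilon|x|\big).
\end{equation}

Take an integer $n>\max(1,1/\epsilon)$, put $J=n^2$, and label the categories of $X_2$ and $X_3$ by $j,k\in\{0,\dots,J\}$. Define two arrays with zero row and column sums by
\begin{align*}
&x_{00}=J,\qquad x_{j0}=x_{0j}=-1,\qquad x_{jj}=1\qquad(j\ge1),\\
&y_{jj}=n,\qquad y_{j,j+1}=-n\qquad(j\ge0,\text{ indices modulo }J+1),
\end{align*}
all other entries being zero. Define also
\[
A_{jk}=\alpha_j+\alpha_k,\qquad A'_{jk}=j-\bar k+\tfrac12,
\]
where $\alpha_0=1$, $\alpha_j=-2$ for $j\ge1$, $\bar 0=J+1$ and $\bar k=k$ for $k\ge1$. Both $A$ and $A'$ are additive in $j,k$ and have no zero entry.

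The non-zero entries of $x$ have the sign of $A$, except in the cells $(j,j)$, $j\ge1$, where $|x|=1<\epsilon n=\epsilon|y|$. Those of $y$ have the sign of $A'$, except in the cell $(0,0)$, where $|y|=n<\epsilon n^2=\epsilon|x|$.

The non-zero cells of $x$ connect all rows and columns, so every zero cell closes a cycle with non-zero cells. Adding small amounts of alternating sign along these cycles, we give each zero cell the sign of $A$. This preserves the zero sums, the other signs and the strict inequalities. We treat $y$ and $A'$ in the same way. Now (\ref{free}) holds in every cell.

Let $\delta_{jk}\in V_0$ have coordinates $(x_{jk},y_{jk})$. These vectors form a non-zero element of $V_1\otimes V_2\otimes V_3$. Choose positive weights $w_{jk}$ with
\[
C\,\diag(w_{jk})Z\delta_{jk}=A_{jk}c_1+A'_{jk}c_2 .
\]
The right-hand side is additive in $j,k$, so the local contrasts $C_2\otimes C_3$ annihilate it. By Lemma \ref{L:real}, (iii) fails.

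\emph{Two-way tables.} Let the row system have intervals as events, and mark the objects of the column system with a prime. Non-zero linear forms on $V_0$, up to proportionality, make up a projective line. Since $N_{12}N_{21}\ne0$, the set $K_k=\{m_k(z):z>0\}$ is a non-empty open arc of this line. Define $K'_1,K'_2$ likewise.

Give the form $m_1(z)$ the projective coordinate $z$, so that $K_1=(0,\infty)$. The form $m_2(\zeta)$ is proportional to $m_1(z)$ when
\[
z=-(N_{11}\zeta+\det N)/(\zeta+N_{22}).
\]
Hence $K_2$ is an interval of negative numbers whose end points, possibly $0$ or $-\infty$, have ratio $\theta$.

Projective maps are transitive on triples of distinct points. So there is a projective map $T$ from $\RR\cup\{\infty\}$ onto the line of the column system with $T(0)\in K_1'$ and $T(\pm1)\in K_2'$. Fix $\eta\in(0,1)$ so small that $T(\pm\eta)\in K_1'$. Then apply Lemma \ref{L:plane} to the row system with $\theta<\eta$. After multiplying the coordinate by a positive constant, we have $\eta,1\in K_1$ and $-\eta,-1\in K_2$. Therefore $T(K_k)$ meets $K'_l$ for all four pairs $(k,l)$.

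The graph of $T$ is the zero set of a non-zero bilinear function of the two forms, that is, of an element $\delta\in V_0\otimes V_0'$. So there are $z_{kl},z'_{kl}>0$ with
\[
[m_k(z_{kl})\otimes m'_l(z'_{kl})]\,\delta=0,\qquad k,l=1,2.
\]
On each product of blocks use the weights $w(E\times E')=w_Ew'_{E'}$. Take $z_k=z_{kl}$ and $z'_l=z'_{kl}$ on $B_k\times B'_l$, and any positive values on the other products. By (\ref{forms}), all contrasts of $w(R)\delta(R)$ vanish, and Lemma \ref{L:real} applies. $\Box$

\begin{remark}
Theorem \ref{T:converse} concerns uniqueness on all smooth scales, and the scale on which it fails depends on the system. We do not classify the systems that are valid on one given scale, nor all the identifying pairs of different systems. The Appendix shows that failure can occur on the logarithmic scale, and that three-way tables cannot be replaced with two-way tables in (iii).
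\end{remark}

\subsection{Existence and variation independence}
Say that the interactions are \emph{free} if, for every table $\pi$ and every real array $\gamma$, some table has the $(d-1)$-way margins of $\pi$ and interactions $\gamma$. For $F=\log$ and local logits this is the classical variation independence of odds ratios and margins \citep[see][]{BR02}. The sufficiency part below applies the usual argument for that case to one sub-table after another.

\begin{theorem}\label{T:exist}
Let all systems be layered. The interactions are free if and only if $F(0+)=-\infty$ and
\begin{enumerate}
\item[(a)] for $d=2$, both systems are nested;
\item[(b)] for $d\ge3$, every system compares single categories only.
\end{enumerate}
\end{theorem}
{\sc Proof}. \emph{Sufficiency.} Here all $a_E=1$. If the polytope of a sub-table contains a positive array $x^0$, then (\ref{obj}) has a positive minimizer. Indeed, a minimizer exists by compactness and lower semicontinuity. At a point with a zero entry, either (\ref{obj}) is infinite or its derivative towards $x^0$ is $-\infty$.

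In case (b), a layered system of singletons has a single block, because the first block must cover $\cI$. So the only sub-table is the whole table, and we take $x^0=\pi$ in Theorem \ref{T:rep}.

In case (a), put $x(E\times\cI_2)=\pi_1(E)$, $x(\cI_1\times E')=\pi_2(E')$ and $x(\cI_1\times\cI_2)=1$, and treat the sub-tables in increasing order. Let the blocks $B,B'$ have parents $P,P'$. The row totals $x(E\times P')$, $E\in B$, and the column totals $x(P\times E')$, $E'\in B'$, are already known and positive. By the earlier constraints, both families add up to $x(P\times P')$. Their product divided by this sum is a feasible $x^0$, so the minimizer is positive. At the end, the values on pairs of singletons form a table with the given margins and with rectangle probabilities $x$. By Theorem \ref{T:rep} it has the required interactions.

\emph{Necessity.} Let the interactions be free. If $F(0+)$ were finite, $\gamma$ would be bounded for given margins, as $\varrho\le1/r$. So $F(0+)=-\infty$. By Theorem \ref{T:unique}, $\gamma$ is a homeomorphism from the tables with given margins onto a Euclidean space. Hence
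\begin{quote}
$(*)$ $\gamma$ has no finite limit along a sequence of tables with fixed margins that converges to an array with a zero cell.
\end{quote}
We show, by induction on the number $g$ of its blocks, that the system of $X_1$ is nested. Let
\[
H=\{\delta_1\in V_1:\ \delta_1(E)=0\text{ for all }E\in B_1\cup\dots\cup B_{g-1}\},
\]
and let $P$ be the union of the supports of the vectors in $H$. By (\ref{layer}), $\dim H\ge|B_g|-1$. Thus $|P|\ge\dim H+1\ge|B_g|$.

Fix $i\in P$ and write $o=(i,1,\dots,1)$. Choose $\delta=\otimes_\ell\delta_\ell$, with $\delta_1\in H$ and $\delta_\ell\in V_\ell$, such that $\delta(o)=1$. Let $\pi^0$ vanish at $o$ and be uniform on the other cells. For small $\epsilon>0$, the tables $\pi^0+\epsilon\delta$ have the same margins. They also have the same interactions in the first $g-1$ blocks of $X_1$. If $\{i\}\notin B_g$, every rectangle with first side in $B_g$ has positive probability under $\pi^0$. The other interactions then converge as $\epsilon\to0$, against $(*)$.

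So $\{i\}\in B_g$ for all $i\in P$. It follows that $B_g$ consists exactly of these singletons, and that $H$ contains all zero-sum vectors supported by $P$. Therefore every earlier event contains $P$ or is disjoint from it.

If $g=1$, then $P=\cI_1$ and the system is nested. If $g>1$, merge $P$ into one category. The first $g-1$ blocks form a system on the merged categories, with the right number of logits. It inherits (\ref{layer}), and it satisfies the spanning condition because every vector in $H$ becomes zero after merging. Its interactions are free: split the merged category in any way, use freeness of the original interactions, and merge again. By induction the merged system is nested, and hence so is the original one. The same argument applies to every variable, which proves (a).

Finally let $d\ge3$ and suppose that $g>1$. Every table satisfies
\[
\pi(o)\ \ge\ \Pr(X_1=i)-\sum_{\ell\ge2}\Pr(X_1=i,\,X_\ell\ne1)=:\beta ,
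\]
and $\beta$ is determined by the $(d-1)$-way margins. As above, there are merged tables $\bar\pi^\epsilon$, for all small $\epsilon>0$, that have common margins and probability $\epsilon$ in the cell $(P,1,\dots,1)$. Split one of them into a table $\pi$, giving category $i$ half of that cell and so little of the others that $\beta>0$.

Take a small $\epsilon<\beta$. By freeness, some table has the margins of $\pi$ and, in the first $g-1$ blocks, the interactions of $\bar\pi^{\epsilon}$. By Theorem \ref{T:unique}, merging it gives $\bar\pi^{\epsilon}$. Its cell $o$ then has probability less than $\beta$, which is impossible. So $g=1$, and (b) holds. $\Box$

\begin{corollary}\label{C:power}
Consider two-way tables with $I_1,I_2\ge3$, logit types among L, G, C, R and the power scale with parameter $\lambda$. The interactions are free if and only if neither type is G and $\lambda\le0$. In these cases, any margins, row and column scores and association parameters of an RC($K$) model correspond to exactly one table.
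\end{corollary}
{\sc Proof}. The types L, C and R are nested, G is not, and $F(0+)=-\infty$ exactly when $\lambda\le0$. Apply Theorems \ref{T:unique} and \ref{T:exist}. $\Box$

\section{Maximum likelihood estimation}
The standard asymptotic theory for an RC($K$) model requires more than a one to one mapping, because the constraints must define a smooth manifold. Theorem \ref{T:unique} supplies this property.

\begin{corollary}
Let $d=2$, let both systems be layered, let $F$ be smooth and let $0\le K<\min(I_1,I_2)-1$. The tables whose matrix of interactions has rank $K$ form a non-empty $C^1$ manifold of codimension $q=(I_1-1-K)(I_2-1-K)$. Under multinomial sampling from such a table, the deviance of the RC($K$) model is asymptotically $\chi^2_q$.
\end{corollary}
{\sc Proof}. Matrices of rank $K$ form a manifold of codimension $q$, and near each of them no matrix has lower rank. The range of the diffeomorphism in Theorem \ref{T:unique} is open and contains points with $\gamma=0$, so it meets this manifold. The model is thus approximated at the true table by a linear space of codimension $q$. In that case the likelihood ratio statistic has a $\chi^2_q$ limit \citep{Che54}. $\Box$

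This justifies the nine degrees of freedom that \citet{FK19} attach to the RC(1) model for a $5\times5$ mobility table. Their model has global logits, so by Corollary \ref{C:power} not all parameter values correspond to a table. The procedure after Theorem \ref{T:rep} detects those that do not.

\section*{Appendix}
Both examples use the window logits that compare each category with the next two: $E_i^0=\{i\}$ and $E_i^1=\{i+1,i+2\}\cap\cI$. By backward recursion, these logits determine the distribution of a single variable. For $I\ge4$ no block covers $\cI$, so the system is not layered.

\emph{Ordinary LORs need not determine the table.} Use these logits for the rows and local logits for the columns of the two arrays in Table \ref{tab}. Both have row totals $7253,1115,190,74,1644$ and column totals $4194,4590,1492$. In every column, the four odds of the second array are those of the first multiplied by $2$, $1/4$, $12$ and $1$, respectively. After division by $10276$, the arrays are thus distinct tables with the same margins and the same eight LORs.

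\begin{table}[ht]
\caption{\label{tab}Two arrays with equal margins and equal LORs, and the odds $\pi(E_i^1\times\{j\})/\pi(E_i^0\times\{j\})$ of the first.}
\centering
\begin{tabular}{rrrcrrrcccc}\hline
\multicolumn{3}{c}{first array}&&\multicolumn{3}{c}{second array}&&\multicolumn{3}{c}{odds of the first}\\ \hline
4061&3080&112&&3906&3304&43&&$1/31$&$1/28$&$19/2$\\
11&94&1010&&72&235&808&&$11$&$44/47$&$11/202$\\
120&16&54&&180&1&9&&$1/60$&$175/2$&$158/27$\\
1&72&1&&18&54&2&&$1$&$166/9$&$315$\\
1&1328&315&&18&996&630&&&&\\ \hline
\end{tabular}
\end{table}

\emph{Three variables are needed in Theorem \ref{T:converse}(iii).} For $I_1=4$, the same system is identifying together with local logits on any number of columns. To see this, take two tables with equal margins and interactions, and define $\delta$ and $D$ as in the proof of Theorem \ref{T:unique}. In a given column $j$, let $H_i$ be the sum of the first $i$ entries of $\delta$, $i=1,2,3$. Since $D$ and $\delta$ have the same signs,
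\[
\omega_i:=D(E_i^0\times\{j\})-D(E_i^1\times\{j\})=s_iH_i+t_i(H_i-H_{i-1}),
\]
with indices modulo 3 and $s_i,t_i>0$. The $\omega_i$ do not depend on $j$, and each $H_i$ sums to zero over the columns. Whenever the smallest $H_i$ is negative, so is $\omega_i$ at every index where it is attained.

Exchanging the two tables if necessary, we may assume that at most one $\omega_i$ is negative. If none is, then all $H_i\ge0$ in every column, and $\delta=0$. Suppose that $\omega_i<0$ and that $H_i\ge H_{i-1}$ in some column. Then $H_i<0$, and the minimum is negative and attained at an index other than $i$, which is impossible. So $H_i<H_{i-1}$ in every column, contradicting the zero sums. Hence $\delta=0$.

\end{document}
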